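# A Short Convergence Proof for Distributed Convex Optimization "Over-the-Air"

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal, Cavalcante, Yukawa, and Stańczak stated an almost sure convergence theorem for a perturbed adaptive projected subgradient method combined with noisy consensus. This paper gives a short, self-contained proof of all four parts of that theorem. It rests on one descent inequality, and the only limit theorem it uses is the convergence of nonnegative supermartingales. Several original hypotheses, including boundedness of the transmitted vectors, turn out to be unnecessary. The printed statement is not true verbatim: two hypotheses must be read as the original proof uses them, and three conclusions need side conditions that are standard for the centralized method. Each amendment is justified by a counterexample.

## I. Introduction

Agents that cooperate over a wireless network receive only noisy, randomly weighted combinations of their neighbors' estimates. A convergence analysis must show that this noise does not undo the progress of the local computations, and that the agents still come to agree. Both facts can be read off from a single inequality.

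### A. Noisy consensus with time-varying objectives

The algorithm of Agrawal *et al.* [1], which extends that of Cavalcante and Stańczak [2], alternates between a perturbed step of the adaptive projected subgradient method (APSM) [3] and a consensus step. Its main guarantee, [1, Theorem 1], has four parts:

- (i) The distance to each common solution converges, and the local costs vanish.
- (ii) The disagreement among the agents vanishes along a subsequence.
- (iii) If the common solutions contain a ball, all agents converge to one point.
- (iv) Under a growth condition, that point is a limit of points that solve all but finitely many of the problems.

The proof in [1] starts from a five-part matrix lemma, two parts of which are taken from [2]. It derives separate recursions for (i) and (ii), and applies the Robbins–Siegmund theorem [6] to each. For (iii) and (iv), it refers to the proof of [2, Theorem 2].

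### B. Summary of contributions

The proof below uses no result from [1]–[6]. Three choices keep it short.

1. The Lyapunov function is *one plus* the squared distance to a solution. Channel noise and perturbations then only multiply it by factors whose product converges, so no a priori bound on the iterates is needed.
2. The costs, the disagreement, and the length of the consensus step are kept in *one* inequality. A single explicit supermartingale gives both (i) and (ii).
3. Part (i), applied at finitely many points, makes the network average converge. By Pythagoras' theorem, the norm of the disagreement then converges too, and (ii) forces its limit to be zero. This gives (iii) with no analysis of accumulation points. Part (iv) takes one convex combination.

The argument does not need boundedness of the transmitted vectors, uncorrelatedness of fading and noise, or the requirement that the perturbation be a function of the current estimate.

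We also amend the statement where it is false. Remarks 1 and 2 list every change, and Section V shows that none can be omitted.

### C. Related existing studies

The closest analyses are [1] and [2]. A later study [5] treats directed graphs, with a fixed constraint set, by means of time-varying Lyapunov functions. Its authors describe that analysis as more involved than the one in [1]. The centralized perturbed APSM is analyzed in [4]. Our side conditions (R1) and (R2) appear in [4, Theorem 2], and (R3) is automatic there.

The individual tools are classical. The subgradient estimate goes back to Polyak [7]; see also [3]. Dividing by a convergent product is the device behind [6]. Its use with one plus a Lyapunov function is familiar from stochastic approximation [8], whose methods are applied to noisy consensus in [9]. Subtracting squared distances is standard for quasi-Fejér sequences [10]; compare [4, Lemma 1]. Moving the limit toward an interior point is the idea of Yamada and Ogura [3]. Inequality (7) below corresponds to the last part of [1, Lemma 2], and it is reproved here. Our contribution is the short route through these tools, together with the corrected statement.

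Section II fixes notation, and Section III describes the problem. Section IV states the algorithm and the theorem, and Section V contains the counterexamples. The complete proof is in Section VII.

## II. Notations and Preliminaries

Vectors carry the Euclidean norm, and $\mathbb N$ includes zero. The distance from $x$ to a set $\mathcal K$ is $\operatorname{dist}(x,\mathcal K)$, and $[t]_+:=\max(t,0)$. A square matrix is *radial* if its spectral norm $\|\cdot\|_2$ equals its spectral radius.

A mapping $\mathsf T$ with a nonempty fixed-point set $\operatorname{Fix}(\mathsf T)$ is *quasi-nonexpansive* if $\|\mathsf T(x)-y\|\le\|x-y\|$ for all $x$ and all $y\in\operatorname{Fix}(\mathsf T)$. For a convex function $\Theta$, we write $g\in\partial\Theta(h)$ if $\Theta(h)+\langle g,x-h\rangle\le\Theta(x)$ for all $x$. "Almost surely" is abbreviated a.s.

**Definition 1** (Bounded perturbations). A sequence $(\zeta_i z_i)$ is a *sequence of bounded perturbations* if the scalars $\zeta_i\ge0$ are summable and the random vectors $z_i$ satisfy $\sup_i\|z_i\|<\infty$ a.s. The bound may be random.

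## III. System and Problem Description

At time $i\in\mathbb N$, agent $k\in\mathcal A:=\{1,\dots,N\}$ holds a cost $\Theta_{k,i}:\mathbb R^M\to[0,\infty)$ and a constraint set $\mathcal X_{k,i}\subset\mathbb R^M$. Put
$$
\mathcal L_{k,i}:=\{h:\Theta_{k,i}(h)=0\},\qquad
\Upsilon_i:=\bigcap_{k\in\mathcal A}(\mathcal L_{k,i}\cap\mathcal X_{k,i}),\qquad
\Upsilon^\star:=\bigcap_{i\in\mathbb N}\Upsilon_i .
$$

**Assumption 1.** Each $\Theta_{k,i}$ is continuous and convex, each $\mathcal X_{k,i}$ is closed and convex, and $\Upsilon^\star\ne\emptyset$.

The goal of the agents is to agree on a point of
$$
\Upsilon:=\overline{\liminf_{i\to\infty}\Upsilon_i}=\overline{\bigcup_{n\in\mathbb N}\bigcap_{i\ge n}\Upsilon_i}.
$$

**Definition 2** (Consensus subspace). Let $\mathbf 1\otimes h\in\mathbb R^{MN}$ denote $N$ stacked copies of $h\in\mathbb R^M$. These vectors form the *consensus subspace* $\mathcal C$, and $\mathbf J$ denotes the orthogonal projection onto it.

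## IV. Algorithm and Convergence Theorem

Agent $k$ starts from an arbitrary point $h_{k,0}$. At time $i$, it selects $g_{k,i}\in\partial\Theta_{k,i}(h_{k,i})$ and, with a parameter $\mu_{k,i}\in(0,2)$, forms
$$
\alpha_{k,i}:=\mu_{k,i}\frac{\Theta_{k,i}(h_{k,i})}{\|g_{k,i}\|^2}\,g_{k,i}.
$$
Throughout, a quotient with denominator $\|g_{k,i}\|^2=0$ is read as zero.

Stack $h_{k,i}$, $\alpha_{k,i}$, and the perturbation directions $z_{k,i}$ over $k$ to obtain $\psi_i$, $\phi_i$, and $z_i$. Let $\mathsf T_i$ act on the $k$th block by a mapping $\mathsf T_{k,i}:\mathbb R^M\to\mathbb R^M$. The scheme of [1] is
$$
\lambda_i=\mathsf T_i(\psi_i-\phi_i+\zeta_i z_i),\tag{1a}
$$
$$
\psi_{i+1}=(1-\beta_i)\lambda_i+\beta_i\big((\mathbf P_i+\mathbf W_i)\lambda_i+n_i\big).\tag{1b}
$$
The $k$th block $\lambda_{k,i}$ of $\lambda_i$ is the vector transmitted by agent $k$. The random matrices $\mathbf P_i,\mathbf W_i$ and the random vector $n_i$ model fading and noise.

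**Assumption 2.**

- (i) Each $\mathsf T_{k,i}$ is quasi-nonexpansive, with $\operatorname{Fix}(\mathsf T_{k,i})=\mathcal X_{k,i}$.
- (ii) $\beta_i\in(0,1]$, $\sum_i\beta_i=\infty$, and $\sum_i\beta_i^2<\infty$.
- (iii) $(\zeta_i z_i)$ is a sequence of bounded perturbations.

Let $(\mathcal F_i)$ be a filtration such that $\psi_i$, $g_{k,i}$, $z_i$, and $\lambda_i$ are $\mathcal F_i$-measurable, for example the history just before the $i$th transmission. Write $\mathbb E_i:=\mathbb E[\,\cdot\mid\mathcal F_i]$ and $\overline{\mathbf P}_i:=\mathbb E_i[\mathbf P_i]$.

**Assumption 3.** There are constants $\epsilon_0\in(0,1]$ and $\delta_0,a_0,b_0\ge0$ such that, for every $i$, a.s.:

- (i) $\overline{\mathbf P}_i$ is entrywise nonnegative and radial, it fixes every vector of $\mathcal C$, and $x^T\overline{\mathbf P}_i x\le(1-\epsilon_0)\|x\|^2$ for all $x\in\mathcal C^\perp$.
- (ii) $\mathbb E_i[\mathbf W_i]=0$ and $\mathbb E_i[n_i]=0$.
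- (iii) $\|\mathbb E_i[\mathbf P_i^T\mathbf P_i]\|_2\le1+\delta_0$, $\|\mathbb E_i[\mathbf W_i^T\mathbf W_i]\|_2\le a_0$, and $\mathbb E_i\|n_i\|^2\le b_0$.

**Assumption 4.** For each $k$, the sequence $(g_{k,i})_{i\in\mathbb N}$ is bounded a.s.

*Remark 1.* Two hypotheses are written here as they are used in the proof in [1].

- The inequality on $\mathcal C^\perp$ is printed in [1, Definition 3(iii)] with a minimum over unit vectors. It is applied in [1, Lemma 2] to all vectors, so a maximum is meant.
- The moments are printed in [1] without conditioning, but the proof there treats the channel at time $i$ as independent of the past. Under that independence, our conditional moments equal the printed ones.

With these readings, Assumptions 1–4 follow from those of [1]. We have dropped [1, Assumption 3(iii)] and the boundedness of $(\lambda_i)$, and only the mean of $\mathbf P_i$ has to fix $\mathcal C$.

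The following side conditions, each meant for every $k\in\mathcal A$, are assumed only where they are named.

- **(R1)** $\liminf_i\mu_{k,i}(2-\mu_{k,i})>0$.
- **(R2)** At the limit $\hat h$ in part (iii) below, there is a.s. a bounded sequence of subgradients $\hat g_{k,i}\in\partial\Theta_{k,i}(\hat h)$.
- **(R3)** $\operatorname{dist}(\lambda_{k,i},\mathcal X_{k,i})\to0$.

**Theorem 1.** *Under Assumptions 1–4, the iterates of (1) have the following properties.*

*(i) For each $h^\star\in\Upsilon^\star$, the sequence $\|\psi_i-\mathbf 1\otimes h^\star\|^2$ converges a.s. For each $k$,*
$$
\sum_i\mu_{k,i}(2-\mu_{k,i})\,\Theta_{k,i}(h_{k,i})^2<\infty\quad\text{a.s.}\tag{2}
$$
*In particular, (R1) implies $\Theta_{k,i}(h_{k,i})\to0$ a.s.*

*(ii) $\liminf_i\|(\mathbf I-\mathbf J)\psi_i\|=0$ a.s.*

*(iii) Suppose that*

> *(a) $\Upsilon^\star$ contains a closed ball with center $\tilde u$ and radius $\varrho>0$.*

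*Then $\psi_i$ converges a.s. to a random vector $\mathbf 1\otimes\hat h\in\mathcal C$. Under (R1) and (R2), also $\Theta_{k,i}(\hat h)\to0$ a.s. for each $k$.*

*(iv) Suppose (a), (R1), and*

> *(d) for all $\varepsilon,r>0$, there is a.s. a random $\xi>0$ such that $\sum_k\Theta_{k,i}(h_{k,i})\ge\xi$ for every $i$ with $\sum_k\operatorname{dist}(h_{k,i},\mathcal L_{k,i})>\varepsilon$ and $\sum_k\|\tilde u-h_{k,i}\|\le r$.*

*Then, a.s., the common limit $\hat h$ lies in $\Upsilon$ if and only if (R3) holds. In particular, $\hat h\in\Upsilon$ a.s. if each $\mathsf T_{k,i}$ maps into $\mathcal X_{k,i}$, as a projection does, or if $\mathcal L_{k,i}\subset\mathcal X_{k,i}$ for all $k,i$.*

*Proof.* See Section VII. ∎

*Remark 2.* The labels (a) and (d) are those of [1]. Hypothesis (b) of [1] is not needed. Hypothesis (a) in [1] mentions a hyperplane, but its defining formula requires a full ball, so it coincides with hypothesis (c) there and with (a) above. Part (ii) is stated in [1] with a conditional expectation given $\psi_i$, which leaves a function of $\psi_i$ unchanged.

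Conditions (R1)–(R3) are absent from [1], and the conclusions attached to them are false without them. They hold for constant $\mu_{k,i}$, uniformly Lipschitz costs, and projections $\mathsf T_{k,i}$, respectively. Convergence of the distances, part (ii), and convergence of all agents to one point require none of them.

## V. Counterexamples

Unless stated otherwise, take
$$
M=1,\quad N=2,\quad \mathbf P_i=\mathbf J,\quad \mathbf W_i=0,\quad n_i=0,\quad \beta_i=1/(i+1),
$$
with zero costs, identity mappings $\mathsf T_{k,i}$, $\mu_{k,i}=1$, and no perturbations. Agents with equal data and equal starting points remain equal, so we then omit the index $k$.

### A. The side conditions

Each of these systems satisfies every hypothesis printed in [1, Theorem 1], including (a)–(d).

1. *Without (R1).* Let $\Theta_i(h)=[h]_+$, $\mu_i=2^{-i-2}$, and $h_0=1$. Then $h_{i+1}=(1-2^{-i-2})h_i$, so $h_i$ decreases to a limit $\hat h\ge1/2$. Neither $\Theta_i(h_i)$ nor $\Theta_i(\hat h)$ tends to zero, and $\hat h\notin\Upsilon=(-\infty,0]$.

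2. *Without (R2).* Let $\Theta_i(h)=[1+2^i(h-1)]_+$, $\zeta_i=2^{-i-1}$, $z_i=1$, and $h_0=0$. Here $\Upsilon^\star=(-\infty,0]$. By induction, $h_i=1-2^{-i}$ and $\Theta_i(h_i)=0$, and we select $g_i=0$. Thus $\hat h=1$, but $\Theta_i(\hat h)=1$ for all $i$.

3. *Without (R3).* Let $\mathsf T_i(h)=h-2^{-i-2}[h]_+$ and $h_0=1$. These mappings are nonexpansive with fixed-point set $(-\infty,0]$, and (d) holds vacuously. The iterates are those of the first example, so $\hat h\notin\Upsilon=(-\infty,0]$.

### B. The reading of the hypotheses

4. *A minimum in place of the maximum.* Let $N=3$, and let $\mathbf P_i$ average agents 1 and 2 while leaving agent 3 unchanged. The printed minimum is zero. However, $\psi_0=(0,0,1)^T$ never moves, so (ii) fails.

5. *Unconditional moments only.* Let $\psi_0=0$ and $n_i=(\sigma,-\sigma)^T$ for all $i$, where $\sigma$ is a single fair random sign. The printed moment conditions hold. However, $\psi_i=(\sigma,-\sigma)^T$ for all $i\ge1$, so (ii) fails.

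6. *Interior relative to a hyperplane only.* Let $\mathsf T_i(h)=(-1)^i|h|$ and $h_0=-1$. Then $\Upsilon^\star=\{0\}$ is a hyperplane of $\mathbb R$, all costs vanish, and (R1) and (R3) hold. However, $h_i=(-1)^{i+1}$ does not converge. Appending coordinates on which $\mathsf T_i$ is the identity gives such an example for every $M$.

## VI. Conclusions

The convergence theory of scheme (1) reduces to one descent inequality. It controls the distance to the solutions, the costs, and the disagreement at once, and the rest is Euclidean geometry. The argument also shows what quasi-nonexpansivity leaves open: in the setting of Theorem 1(iv), the limit is feasible exactly when the transmitted vectors approach their constraint sets.

## VII. Supplementary Material

We use one textbook result.

**Proposition 1** (Doob; see [11, Ch. 11]). *Let $S_i\ge0$ be $\mathcal F_i$-measurable, with $\mathbb E[S_0]<\infty$ and $\mathbb E_i[S_{i+1}]\le S_i$ for all $i$. Then $S_i$ converges a.s. to a finite limit.*

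### A. Proof of Theorem 1

Fix $h^\star\in\Upsilon^\star$, and put
$$
\psi^\star:=\mathbf 1\otimes h^\star,\qquad V(x):=1+\|x-\psi^\star\|^2,\qquad w_i:=(\mathbf I-\mathbf J)\lambda_i .
$$
The three quantities to be controlled are collected in
$$
Y_i:=D_i+2\epsilon_0\beta_i\|w_i\|^2+\|\psi_{i+1}-\lambda_i\|^2,
\qquad
D_i:=\sum_k\mu_{k,i}(2-\mu_{k,i})\frac{\Theta_{k,i}(h_{k,i})^2}{\|g_{k,i}\|^2}.
$$

**Lemma 1.** *There are $\mathcal F_i$-measurable $q_i\ge1$, with $\prod_i q_i<\infty$ a.s., such that*
$$
\mathbb E_i\big[V(\psi_{i+1})+Y_i\big]\le q_i\,V(\psi_i).\tag{3}
$$

*Proof.* (A) *Local step.* Since $\Theta_{k,i}(h^\star)=0$, the subgradient inequality gives
$$
\langle g_{k,i},h_{k,i}-h^\star\rangle\ge\Theta_{k,i}(h_{k,i}).\tag{4}
$$
Put $a:=\|\psi_i-\phi_i-\psi^\star\|$ and $s_i:=\zeta_i\|z_i\|$. Expanding the square and using (4) gives $1+a^2\le V(\psi_i)-D_i$. Quasi-nonexpansivity gives $\|\lambda_i-\psi^\star\|\le a+s_i$. Since $a\le1+a^2$,
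$$
V(\lambda_i)\le1+(a+s_i)^2\le(1+s_i)^2(1+a^2)\le(1+s_i)^2\big(V(\psi_i)-D_i\big).\tag{5}
$$

(B) *Consensus step.* Write (1b) as $\psi_{i+1}=\lambda_i+\beta_i d_i$, where
$$
d_i:=\mathbf P_i\lambda_i+\mathbf W_i\lambda_i+n_i-\lambda_i .
$$
The conditional expectations below may be computed on the $\mathcal F_i$-events $\{\|\lambda_i\|\le m\}$, $m\in\mathbb N$, so $\lambda_i$ need not be integrable. By Assumption 3(iii),
$$
\mathbb E_i\|d_i\|^2\le4\big((2+\delta_0+a_0)\|\lambda_i\|^2+b_0\big)\le c\,V(\lambda_i),\tag{6}
$$
where the constant $c$ depends only on $\delta_0,a_0,b_0$, and $\|\psi^\star\|$.

The matrix $\overline{\mathbf P}_i$ is nonnegative and fixes the all-ones vector, so its spectral radius is at most its row sum, which is $1$. Being radial, it satisfies $\|\overline{\mathbf P}_i\|_2\le1$. For $v\in\mathcal C$, the relation $\overline{\mathbf P}_i v=v$ then gives
$$
\|\overline{\mathbf P}_i^Tv-v\|^2=\|\overline{\mathbf P}_i^Tv\|^2-\|v\|^2\le0 .
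$$
Thus both $\overline{\mathbf P}_i-\mathbf I$ and its transpose vanish on $\mathcal C$. As $\mathbb E_i[d_i]=(\overline{\mathbf P}_i-\mathbf I)\lambda_i$ and $w_i\in\mathcal C^\perp$,
$$
\langle\lambda_i-\psi^\star,\mathbb E_i[d_i]\rangle=w_i^T(\overline{\mathbf P}_i-\mathbf I)w_i\le-\epsilon_0\|w_i\|^2.\tag{7}
$$

Now apply $\mathbb E_i$ to the identity
$$
V(\psi_{i+1})+\|\psi_{i+1}-\lambda_i\|^2=V(\lambda_i)+2\beta_i\langle\lambda_i-\psi^\star,d_i\rangle+2\beta_i^2\|d_i\|^2 .
$$
Using (6) and (7), and then (5), we obtain
$$
\mathbb E_i\big[V(\psi_{i+1})+Y_i\big]\le(1+2c\beta_i^2)V(\lambda_i)+D_i\le q_i\big(V(\psi_i)-D_i\big)+D_i,
$$
where $q_i:=(1+2c\beta_i^2)(1+s_i)^2\ge1$. This gives (3). The product of the $q_i$ is finite a.s. because $\sum_i\beta_i^2$ and $\sum_i s_i$ are. ∎

#### 1) Proof of Theorem 1(i) and (ii)

Let $Q_i:=\prod_{j<i}q_j$ and
$$
S_i:=\frac{V(\psi_i)}{Q_i}+\sum_{j<i}\frac{Y_j}{Q_{j+1}}\ \ge0 .
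$$
Both $S_i$ and $Q_{i+1}$ are $\mathcal F_i$-measurable, and $S_0=V(\psi_0)$ is a constant. Dividing (3) by $Q_{i+1}$ gives $\mathbb E_i[S_{i+1}]\le S_i$. By Proposition 1, $S_i$ converges a.s.

The sum in $S_i$ is nondecreasing and at most $S_i$, so it converges, and hence so does $V(\psi_i)/Q_i$. Since $Q_i$ increases to a finite limit, a.s.
$$
V(\psi_i)\ \text{converges}\qquad\text{and}\qquad\sum_iY_i<\infty.\tag{8}
$$

The first assertion of (8) is the first claim of (i). Next, (2) follows from $\sum_iD_i<\infty$ and Assumption 4. Indices with $g_{k,i}=0$ contribute nothing to (2), by (4). This proves (i).

The other two terms of $Y_i$ give $\sum_i\beta_i\|w_i\|^2<\infty$ and
$$
\psi_{i+1}-\lambda_i\to0.\tag{9}
$$
Since $\sum_i\beta_i=\infty$, we have $\liminf_i\|w_i\|=0$. Part (ii) follows from $\|(\mathbf I-\mathbf J)\psi_{i+1}\|\le\|w_i\|+\|\psi_{i+1}-\lambda_i\|$.

#### 2) Proof of Theorem 1(iii)

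Let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. Put $v_0:=\mathbf 1\otimes\tilde u$ and $v_m:=\mathbf 1\otimes(\tilde u+\varrho e_m)$ for $1\le m\le M$. By (a) and (i), a.s. all $M+1$ sequences $\|\psi_i-v_m\|^2$ converge. Hence so does
$$
2\varrho\,\langle\psi_i-v_0,\mathbf 1\otimes e_m\rangle=\|\psi_i-v_0\|^2-\|\psi_i-v_m\|^2+N\varrho^2
$$
for each $m\ge1$. The vectors $\mathbf 1\otimes e_m$ form an orthogonal basis of $\mathcal C$, so $\mathbf J\psi_i$ converges to some $\mathbf 1\otimes\hat h$. By Pythagoras' theorem,
$$
\|(\mathbf I-\mathbf J)\psi_i\|^2=\|\psi_i-v_0\|^2-\|\mathbf J\psi_i-v_0\|^2
$$
converges as well, and by (ii) its limit is zero. Therefore $\psi_i\to\mathbf 1\otimes\hat h$ a.s.

Under (R1) and (R2), the subgradient inequality at $\hat h$ and part (i) give
$$
0\le\Theta_{k,i}(\hat h)\le\Theta_{k,i}(h_{k,i})+\|\hat g_{k,i}\|\,\|\hat h-h_{k,i}\|\to0 .
$$

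#### 3) Proof of Theorem 1(iv)

Fix an outcome for which $\psi_i\to\mathbf 1\otimes\hat h$, $\sum_k\Theta_{k,i}(h_{k,i})\to0$, (9) holds, and (d) holds for all rational $\varepsilon,r>0$. Almost every outcome qualifies.

Choose a rational $r>\sup_i\sum_k\|\tilde u-h_{k,i}\|$. By (d), for each rational $\varepsilon>0$, only finitely many $i$ satisfy $\sum_k\operatorname{dist}(h_{k,i},\mathcal L_{k,i})>\varepsilon$. Hence
$$
\operatorname{dist}(\hat h,\mathcal L_{k,i})\to0\quad\text{for all }k.\tag{10}
$$
By (9), $\lambda_{k,i}\to\hat h$, so (R3) is equivalent to
$$
\operatorname{dist}(\hat h,\mathcal X_{k,i})\to0\quad\text{for all }k.\tag{11}
$$

Suppose that (11) holds, and fix $t\in(0,1)$. For all large $i$, each of the $2N$ convex sets $\mathcal L_{k,i}$, $\mathcal X_{k,i}$ contains a point $p$ with $\|\hat h-p\|\le t\varrho$. That set also contains the ball in (a), so it contains
$$
(1-t)p+t\Big(\tilde u+\frac{1-t}{t}(\hat h-p)\Big)=(1-t)\hat h+t\tilde u .
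$$
Thus $(1-t)\hat h+t\tilde u\in\liminf_i\Upsilon_i$. Letting $t\downarrow0$ gives $\hat h\in\Upsilon$.

Conversely, every $y\in\liminf_i\Upsilon_i$ satisfies $\limsup_i\operatorname{dist}(\hat h,\mathcal X_{k,i})\le\|\hat h-y\|$. Hence $\hat h\in\Upsilon$ implies (11).

Finally, (R3) is immediate when each $\mathsf T_{k,i}$ maps into $\mathcal X_{k,i}$, and (10) implies (11) when $\mathcal L_{k,i}\subset\mathcal X_{k,i}$. ∎
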